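\documentclass[12pt, draftclsnofoot, onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem,cite}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newcommand{\C}{\mathbb{C}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\ol}{\overline}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\sep}{\par\noindent\rule{\textwidth}{0.4pt}\par\noindent}

\begin{document}

\title{A Short Proof of Signal Recovery From Products of Vandermonde Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Kapetanovi\'c showed that for $n\ge 4s-1$, a generic $n$-dimensional vector made up of $s$ frequencies, not all on one shifted harmonic grid, is determined by $8s-3$ generic Fourier magnitudes up to a global phase and a two-fold ambiguity. Both solutions can be computed with $O(\poly(s))$ complexity. We give a short, self-contained proof. When $z^n$ is treated as an independent variable $w$, the measurements become samples of a quadratic polynomial in $w$ whose coefficients are rational in $z$. A dimension count shows that the samples determine this quadratic, and its two roots give the two solutions. The same count yields the accompanying results for $2s$, $3s$ and $4s-1$ measurements. As a by-product, we show that $5s-2$ explicit samples can replace the $8s-3$ generic ones.
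\end{abstract}

\section{Introduction}
\label{sec:intro}
Compressed sensing and sparse phase retrieval ask for a vector $\bm x\in\C^n$, built from at most $s$ elementary components, given the $m$ measurements
\begin{align}
\bm y=\bm A\bm x \qquad\text{or}\qquad \bm y=|\bm A\bm x|^2,
\end{align}
respectively. The first kind is called \textit{phase-aware} and the second, where the magnitude is taken entrywise, \textit{phase-less}. In this work the components are complex exponentials with unknown frequencies, and each row of $\bm A$ evaluates the Z-transform of $\bm x$ at one point.

With phases available, this is a rational interpolation problem. The work in \cite{espira} uses that observation to recover an exponential sum from its discrete Fourier transform. Without phases, a general vector is far from unique, because each root of its Z-transform may be reflected in the unit circle \cite{survey}. For trains of $s$ spikes, Prony's method resolves the non-trivial ambiguities under generic conditions, using on the order of $s^2$ magnitudes \cite{prony}. For sums of $s$ exponentials, Kapetanovi\'c \cite{kap} showed that $8s-3$ magnitudes leave just two solutions. This is the main theorem of \cite{kap}, and we know of no other proof of it. The proof there first handles samples on three shifted grids and passes to generic samples through minors of a structured matrix. It then identifies the solutions by a resultant argument, a quadratic equation and a matching of roots.

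Several ingredients below are not new. The rational form of the Z-transform, the linear system for its coefficients, the use of a quadratic equation, the encoding of a support by frequencies and the final random measurement all come from \cite{kap}. Uniqueness for two well separated objects is studied in \cite{crimmins,leshem}, and coprimality of two Z-transforms is a familiar condition in such problems \cite{raz,jaganathan}. Deducing uniqueness from a factorization in two variables is the idea of \cite{hayes}. The substitution $w=z^n$ is Kronecker's, and the corresponding link between one- and two-dimensional phase retrieval is used in \cite{kogan}.

\subsection{Contributions}
Write $\T$ for the unit circle and $\bm V(\bm z)=[z_j^k]$ for the Vandermonde matrix with rows $0\le k\le n-1$. A \textit{signal of order} $S$ is a vector $\bm x=\bm V(\bm\theta)\bm g$ with distinct non-zero \textit{frequencies} $\theta_0,\ldots,\theta_{S-1}$ and non-zero \textit{coefficients} $g_0,\ldots,g_{S-1}$. Only a bound $S\le s$ is known. A \textit{solution} is any signal of order at most $s$ that produces the observed measurements.

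We prove all five results \textbf{R1}--\textbf{R5} of \cite{kap} and keep their labels. The main theorem is \textbf{R4}a. Three changes shorten its proof.
\begin{enumerate}[label=\arabic*.]
\item One dimension count (Lemma \ref{lem:interp}) replaces Theorems 3--5 and 7--9 of \cite{kap}. It uses no special sample sets, no determinants and no search over the order $S$.
\item A phase-less measurement is read as a phase-aware sample of a product of two Z-transforms with the same frequencies. This removes the calculations with Laurent polynomials and exhibits the second solution at once (compare Theorem 6 and Corollary 3 of \cite{kap}).
\item Each solution is read off from one root of a quadratic by reducing a fraction. No roots in $z$ have to be matched or shown to be simple, and a few lines (Lemma \ref{lem:coprime}) replace the resultant argument.
\end{enumerate}
We also obtain $|\bm g|$ exactly, with no unknown scale. The bound $5s-2$ (Proposition \ref{prop:explicit}) is an addition on which none of \textbf{R1}--\textbf{R5} depends.

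The following conventions apply throughout. Samples are \textit{shifted harmonics} if they are distinct and $z_j^n=\omega$ for one $\omega\in\T$. With such samples we assume, as do Theorems 3 and 7 of \cite{kap}, that
\begin{align}
\label{eq:visible}
\omega\theta_l^n\ne1\quad\text{for all } l.
\end{align}
A term violating (\ref{eq:visible}) contributes nothing to any sample other than $1/\theta_l$. For this reason, when $S<s$ the condition is imposed on competing solutions too.

\textit{Almost all} refers to Lebesgue measure, or to arc length on $\T$. We fix the signal first and then take almost all $\bm z$. The exceptional sets are semialgebraic, hence measurable, so by Fubini's theorem almost every fixed $\bm z$ also works for almost all signals.

Complexity is counted as in the algorithms of \cite{kap}. Arithmetic is exact, an $n$th power or a table look-up is one operation, and finding the roots of a polynomial of degree $O(s)$ costs $O(\poly(s))$. A signal is output as the pair $(\bm\theta,\bm g)$.

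\subsection{Organization}
Section \ref{sec:aware} proves the interpolation lemma and the two phase-aware results. Section \ref{sec:less} applies the same lemma to obtain the three phase-less results.

\section{Phase-aware Measurements}
\label{sec:aware}
The first result concerns signals with arbitrary complex frequencies.
\sep
\textbf{R1}: Let $n\ge2s$, let $\bm x$ be a signal of order at most $s$, and let $\bm y=\bm V(\bm z)^T\bm x$. If $\bm z$ consists of $m\ge2s$ shifted harmonics, then $\bm x$ is the only solution and is found with $O(\poly(s))$ complexity. The same holds for almost all $\bm z\in\C^m$ when $m\ge3s$.
\sep
Restricting the frequencies to a known grid gives a statement about sparse vectors.
\sep
\textbf{R2}: Let $n\ge2s$, let $\bm\phi\in\C^n$ have distinct non-zero entries, and let $\bm A=\bm V(\bm z)^T\bm V(\bm\phi)$. If $\bm z$ consists of $m\ge2s$ shifted harmonics and $\omega\phi_k^n\ne1$ for all $k$, then every $\bm u\in\C^n$ with at most $s$ non-zero entries is recovered from $\bm A\bm u$ with $O(\poly(s))$ complexity. For each such $\bm u$, the same holds for almost all $\bm z\in\C^m$ when $m\ge3s$.
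\sep

\subsection{Derivation of \textbf{R1}}
To a signal $\bm x$ we attach the rational function
\begin{align}
\label{eq:F}
F(z,w)=\sum_{l=0}^{S-1}g_l\frac{1-\theta_l^nw}{1-\theta_lz}=\frac{p(z)-wq(z)}{v(z)},\qquad v(z)=\prod_{l=0}^{S-1}(1-\theta_lz),
\end{align}
where $p$ and $q$ have degree less than $S$. Summing geometric series shows that the Z-transform $X(z)=\sum_kx_kz^k$ equals $F(z,z^n)$, so
\begin{align}
\label{eq:X}
v(z)X(z)=p(z)-z^nq(z)\quad\text{for all } z.
\end{align}
Moreover,
\begin{align}
\label{eq:residue}
\lim_{z\to1/\theta_l}(1-\theta_lz)F(z,w)=g_l(1-\theta_l^nw).
\end{align}
In particular, neither $p$ nor $q$ vanishes at any $1/\theta_l$. Taking $w=0$ also shows that, for fixed $\bm\theta$, the linear map $\bm g\mapsto p$ is injective. It is therefore a bijection from $\C^S$ onto the polynomials of degree less than $S$.

The next lemma recovers a function of $(z,w)$ from samples on the curve $w=z^n$. Its case $r=1$ is the classical uniqueness argument for rational interpolation.

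\begin{lemma}
\label{lem:interp}
Let $d,e,r$ be positive integers with $n\ge d+e$ and $m\ge d+re$. Let $\mathcal P$ be the space of pairs of polynomials $(N(z,w),D(z))$ with
$$\deg_zN<e,\qquad \deg_wN<r,\qquad \deg D\le d.$$
Fix $(N,D)\in\mathcal P$ with $D\ne0$. For almost all $\bm z\in\C^m$, and for almost all $\bm z\in\T^m$, the following holds. If
\begin{align}
\label{eq:system}
N(z_j,z_j^n)=b_jD(z_j),\quad 0\le j\le m-1,
\end{align}
and a non-zero pair $(N',D')\in\mathcal P$ satisfies the same equations, then $D'\ne0$ and $N'/D'=N/D$. When $r=1$, this holds for every $\bm z$ with distinct entries.
\end{lemma}
\begin{proof}
As $(N',D')$ ranges over $\mathcal P$, the polynomials $E=ND'-N'D$ form a vector space $\mathcal E$. Its dimension is at most $d+re\le m$, because $\dim\mathcal P=d+1+re$ and $(N,D)$ is sent to zero. Since $\deg_zE<d+e\le n$, the substitution $w=z^n$ keeps distinct monomials of $E$ distinct. Hence $E(z,z^n)$ has finitely many zeros unless $E=0$.

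Impose the conditions $E(z_j,z_j^n)=0$ on $\mathcal E$ one at a time. As long as the remaining subspace is non-zero, all but finitely many choices of the next sample lower its dimension. Thus, for almost all $\bm z$, only $E=0$ meets all $m$ conditions. When $r=1$ this is true for any distinct samples, since $E$ is then a polynomial in $z$ of degree less than $m$.

If both pairs satisfy (\ref{eq:system}), then $E$ meets all $m$ conditions, so $ND'=N'D$. Finally, $D'=0$ would force $N'=0$.
\end{proof}

Thus $N/D$ is computed by taking \textit{any} non-zero solution of the linear system (\ref{eq:system}).

To prove \textbf{R1}, put $b_j=y_j=X(z_j)$. By (\ref{eq:X}), the pair $(p-wq,v)$ of every solution satisfies (\ref{eq:system}). For almost all $\bm z$, Lemma \ref{lem:interp} with $(d,e,r)=(s,s,2)$ therefore computes $F$ and shows that all solutions share it. For shifted harmonics, the pair $(p-\omega q,v)$ and $(d,e,r)=(s,s,1)$ give $F(z,\omega)$ in the same way. Now use (\ref{eq:residue}) with $w=0$ or $w=\omega$, respectively. The limits are non-zero, so the poles give $\bm\theta$ and the limits give $\bm g$. \hfill$\square$

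\subsection{Derivation of \textbf{R2}}
The vector $\bm V(\bm\phi)\bm u$ is a signal whose frequencies are the $\phi_k$ with $u_k\ne0$ and whose coefficients are these $u_k$. Apply \textbf{R1} and look up the frequencies in $\bm\phi$. \hfill$\square$

\section{Phase-less Measurements}
\label{sec:less}
From now on all frequencies and samples lie on $\T$, and solutions that differ by a global phase are identified. The counterpart of \textbf{R2} reads as follows.
\sep
\textbf{R3}: Let $n\ge4s-1$, let $\bm\phi\in\T^n$ have distinct entries, and let $\bm A=\bm V(\bm z)^T\bm V(\bm\phi)$. For $1\le S\le s$ and almost all $\bm u\in\C^n$ with $S$ non-zero entries:
\begin{itemize}
\item If the $\phi_k^n$ are distinct and $m\ge8s-3$, then for almost all $\bm z\in\T^m$ exactly two $s$-sparse vectors (one if $S=1$) produce $|\bm A\bm u|^2$.
\item If $\bm z$ consists of $m\ge4s-1$ shifted harmonics and $\omega\phi_k^n\ne1$ for all $k$, then exactly $2^{S-1}$ do.
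\end{itemize}
These vectors share their support and magnitudes, which are found with $O(\poly(s))$ complexity. For almost all $\bm a\in\C^n$, the extra measurement $|\bm a^T\bm u|^2$ singles out $\bm u$. The total complexity is $O(\poly(s))$ in the first case and $O(\poly(s)2^s)$ in the second.
\sep
It will follow from the main theorem, which is part a of the next result.
\sep
\textbf{R4}: Let $n\ge4s-1$, let $\bm x=\bm V(\bm\theta)\bm g$ have order $1\le S\le s$, and let $\bm y=|\bm V(\bm z)^T\bm x|^2$. Take either almost any $\bm z\in\T^m$ with $m\ge8s-3$ (\textit{generic samples}) or any $m\ge4s-1$ shifted harmonics. Then all solutions have the same $\bm\theta$ and $|\bm g|$, and these are found with $O(\poly(s))$ complexity. Furthermore, for each $\bm\theta$ and almost all $\bm g$:
\begin{enumerate}[label=\alph*.]
\item If the samples are generic and the $\theta_l^n$ are not all equal, there are exactly two solutions. Their coefficients are $g_l$ and $\ol{g_l}\theta_l^{1-n}$, and both are found with $O(\poly(s))$ complexity.
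\item If the samples are generic and the $\theta_l^n$ are all equal, or if the samples are shifted harmonics, there are exactly $2^{S-1}$ solutions. They are found with $O(\poly(s)2^s)$ complexity.
\end{enumerate}
\sep
The hypotheses of part a are those of Theorems 1 and 9 of \cite{kap}. The summaries in \cite{kap} abbreviate them to one non-harmonic frequency and, in places, to arbitrary samples. Part b shows that the precise versions are needed when $S\ge3$. One further measurement removes the ambiguity.
\sep
\textbf{R5}: In both parts of \textbf{R4}, for almost all $\bm a\in\C^n$, the only solution that also matches $|\bm a^T\bm x|^2$ is $\bm x$. It is found within the same complexity bounds, apart from forming the row $\bm a^T\bm V(\bm\theta)$. Almost any $\bm a$ supported on the first $s$ positions works too, and then this row also costs $O(\poly(s))$.
\sep

\subsection{Derivation of \textbf{R4} and \textbf{R5}}
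The hypothesis on the $\theta_l^n$ enters through the following lemma.

\begin{lemma}
\label{lem:coprime}
If the $\theta_l^n$ are not all equal, then for almost all $\bm g\in\C^S$ the polynomials $p,q$ are coprime and $\deg p=S-1$.
\end{lemma}
\begin{proof}
The degree condition fails only on a hyperplane. Suppose that $p(\zeta)=q(\zeta)=0$. Then $\zeta$ is none of the $1/\theta_l$, and by (\ref{eq:F}) the numbers $h_l=g_l/(1-\theta_l\zeta)$ satisfy
$$\sum_lh_l=\sum_l\theta_l^nh_l=0.$$
These two equations are independent, so they define a subspace $H$ of dimension $S-2$. Thus $\bm g$ lies in the image of the polynomial map $(\zeta,\bm h)\mapsto\big((1-\theta_l\zeta)h_l\big)_l$ on $\C\times H$. The domain has dimension $S-1$, so the image is a null set in $\C^S$.
\end{proof}

Define the \textit{dual} of $\bm x$ by $\tilde x_k=\ol{x_{n-1-k}}$. It is the signal with the same frequencies and with coefficients $\tilde g_l=\ol{g_l}\theta_l^{1-n}$. A tilde marks the objects attached to it. On $\T$ we have $\tilde X(z)=z^{n-1}\ol{X(z)}$, so
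\begin{align}
\label{eq:product}
z_j^{n-1}y_j=X(z_j)\tilde X(z_j).
\end{align}
The measurements are therefore samples, on the curve $w=z^n$, of
\begin{align}
\label{eq:G}
G=F\tilde F=\frac{N}{v^2},\qquad N=(p-wq)(\tilde p-w\tilde q).
\end{align}

\textit{Frequencies and magnitudes.} Put $b_j=z_j^{n-1}y_j$. By (\ref{eq:X}) and (\ref{eq:product}), the pair $(N,v^2)$ of every solution satisfies (\ref{eq:system}). Apply Lemma \ref{lem:interp} with
$$(d,e,r)=(2s,\,2s-1,\,3),\qquad d+e=4s-1,\qquad d+re=8s-3.$$
For generic samples, it computes $G$ and shows that all solutions share it. For shifted harmonics, the pair $(N(z,\omega),v^2)$ and $r=1$ give $G(z,\omega)$ in the same way. By (\ref{eq:residue}),
\begin{align}
\label{eq:double}
\lim_{z\to1/\theta_l}(1-\theta_lz)^2G(z,w)=|g_l|^2\theta_l^{1-n}(1-\theta_l^nw)^2.
\end{align}
With $w=0$ or $w=\omega$, respectively, the limits are non-zero. Hence the poles give $\bm\theta$ and the limits give $|\bm g|$.

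\textit{Part a.} The dual is a solution because $|\tilde X|=|X|$ on $\T$. It is a multiple of $\bm x$ only if $\tilde g_0/g_0=\tilde g_1/g_1$. This allows just two values of $\arg(g_1/g_0)$, so the two solutions are different for almost all $\bm g$. Since $\bm g\mapsto\tilde{\bm g}$ preserves measure, we may also assume that the conclusion of Lemma \ref{lem:coprime} holds for both.

By (\ref{eq:G}), $G$ is a quadratic in $w$ over the field $\C(z)$, with roots $p/q$ and $\tilde p/\tilde q$. Any solution $\bm x'$ has the same $G$, so its own fraction $p'/q'$ is one of these roots. Suppose that $p'/q'=p/q$. Coprimality gives $p\mid p'$, and $\deg p'\le S-1=\deg p$ gives $p'=cp$ for a constant $c$. Thus $\bm g'=c\bm g$, and $|c|=1$ because $|\bm g'|=|\bm g|$. The other root gives $\bm g'=c\tilde{\bm g}$ in the same way. Hence there are exactly two solutions, and the argument shows how to compute them.
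\sep
\textbf{R4-Alg:}
\begin{enumerate}[label=\arabic*.]
\item[] \textit{Input}: $s,n,\bm z,\bm y$ as in \textbf{R4}a.
\item[] \textit{Output}: $\bm\theta$ and the coefficients of both solutions.
\item Find a non-zero solution $(N_0+N_1w+N_2w^2,\,D)$ of (\ref{eq:system}) with $b_j=z_j^{n-1}y_j$ and $(d,e,r)=(2s,2s-1,3)$. Its quotient is $G$.
\item Obtain $\bm\theta$ and $|\bm g|$ from $G(z,0)=N_0/D$ by (\ref{eq:double}).
\item Reduce the two fractions $\big(-N_1\pm\sqrt{N_1^2-4N_0N_2}\big)/(2N_2)$ to lowest terms. Their numerators are constant multiples of $p$ and $\tilde p$.
\item Divide each numerator by $v$ and expand the result as $\sum_lc_l/(1-\theta_lz)$. Output $(|g_0|/|c_0|)\,\bm c$.
\end{enumerate}
\sep
The discriminant in step 3 is a polynomial and a square in $\C(z)$. It is therefore the square of a polynomial, which is found by halving the multiplicities of its roots. Using only the first $8s-3$ samples, every step has $O(\poly(s))$ complexity. This completes the proof of the main theorem.

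\textit{Part b.} For shifted harmonics, $\omega$ is given. For generic samples with all $\theta_l^n$ equal to $\tau$, choose any $\omega\in\T$ with $\omega\tau\ne1$. Put $P=p-\omega q$. By (\ref{eq:residue}), the map $\bm g\mapsto P$ is a linear bijection onto the polynomials of degree less than $S$. Conjugating (\ref{eq:F}) term by term gives $\tilde F(z,\omega)=(\omega/z)\ol{F(z,\omega)}$ on $\T$, so
\begin{align}
\label{eq:modulus}
G(z,\omega)=\frac{\omega}{z}\,\frac{|P(z)|^2}{|v(z)|^2},\quad z\in\T.
\end{align}
Hence every solution $\bm x'$ has $|P'|=|P|$ on $\T$. Conversely, this equality implies equal measurements. Indeed, for shifted harmonics $X(z_j)=P(z_j)/v(z_j)$, where $v(z_j)\ne0$ by (\ref{eq:visible}). In the other case $q=\tau p$, so $X=(1-\tau z^n)P/\big((1-\tau\omega)v\big)$.

What remains is the classical count by reflection of roots \cite{survey}. For almost all $\bm g$, the polynomial $P$ has $S-1$ non-zero roots $\zeta_k$, and the $2S-2$ numbers $\zeta_k,1/\ol{\zeta_k}$ are distinct. This is because the polynomial map from the leading coefficient and the roots to $P$ sends null sets to null sets. On $\T$,
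$$|z-\zeta|^2=\frac{(z-\zeta)(1-\ol\zeta z)}{z}=|\zeta|^2\,|z-1/\ol\zeta|^2 .$$
The first equality extends $|P|^2$ to a rational function whose zeros are these $2S-2$ numbers. Applied to $P'$, it shows that $P'$ has one root from each pair $\{\zeta_k,1/\ol{\zeta_k}\}$, and the degree bound leaves room for no other root. By the second equality, each of the $2^{S-1}$ choices gives $|P'|=|P|$ after a scaling that is unique up to phase. The pairs are the zeros of $G(z,\omega)$, so each solution costs $O(\poly(s))$. This proves \textbf{R4}. \hfill$\square$

For \textbf{R5}, let $\bm x'$ be one of the finitely many other solutions. The first $S$ rows of $\bm V(\bm\theta)$ form an invertible matrix, so already the first $s$ entries of $\bm x$ and $\bm x'$ are not equal up to a global phase. Hence $|\bm a^T\bm x|^2-|\bm a^T\bm x'|^2$ is a non-zero Hermitian form in $\bm a$, even when $\bm a$ is restricted to the first $s$ positions. Such a form vanishes only on a null set. Testing each solution against the extra measurement thus leaves only $\bm x$. \hfill$\square$

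\subsection{Derivation of \textbf{R3}}
For each of the finitely many supports, apply \textbf{R4} to the signal $\bm V(\bm\phi)\bm u$. All its solutions have the same frequencies, so they correspond to vectors $\bm u'$ with the same support as $\bm u$. This gives the counts and the magnitudes. For every other solution $\bm u'$, the form $|\bm a^T\bm u|^2-|\bm a^T\bm u'|^2$ is non-zero for almost all $\bm a$, and evaluating $\bm a^T\bm u'$ takes $O(s)$ operations. \hfill$\square$

To build a measurement matrix one may prefer explicit samples. Theorem 8 of \cite{kap} provides $8s-3$ of them on three shifted grids. The factorization (\ref{eq:G}) shows that fewer are enough.

\begin{prop}
\label{prop:explicit}
Let $n\ge4s-1$, and let distinct $\omega,\omega'\in\T$ both satisfy (\ref{eq:visible}). Take as samples $4s-1$ distinct roots of $z^n=\omega$ and $s-1$ distinct roots of $z^n=\omega'$. These $5s-2$ measurements determine $G$ with $O(\poly(s))$ complexity, so they can replace the generic samples in \textbf{R3}--\textbf{R5}.
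\end{prop}
\begin{proof}
The first group of samples gives $\bm\theta$ and $N(z,\omega)$. The second gives $s-1$ values $N(z_j,\omega')$. By (\ref{eq:X}), both factors of $N$ vanish at the points $\xi_l=(1/\theta_l,\theta_l^{-n})$, so $N$ vanishes there to second order. These are $O(s)$ linear conditions on a polynomial with $\deg_z\le2S-2$ and $\deg_w\le2$. It suffices to show that the difference $M$ of two such polynomials satisfying them is zero.

We have $M=(w-\omega)M_1$, and $M_1$ vanishes to second order at each $\xi_l$ by (\ref{eq:visible}). Having degree at most one in $w$, it vanishes on each line $z=1/\theta_l$. Thus $M_1=vM_2$ with $\deg_zM_2\le S-2$, and $M_2(\xi_l)=0$ because the roots of $v$ are simple. The second group of samples avoids the roots of $v$ and so gives $s-1$ roots of $M_2(z,\omega')$. This polynomial is therefore zero, and $M_2=(w-\omega')M_3(z)$. Finally, $M_3$ has degree at most $S-2$ and vanishes at the $S$ points $1/\theta_l$. Hence $M=0$.
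\end{proof}

For example, $\omega=1$, $\omega'=-1$ and $\phi_k=e^{i\pi(k+1)/(n(n+1))}$, $0\le k\le n-1$, satisfy all the assumptions. The resulting matrix has $5s-2$ explicit rows. Together with one random row, it recovers almost all $s$-sparse vectors up to a global phase with $O(\poly(s))$ complexity.

\end{document}
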